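# When Metric Entropy Determines Polynomial Learnability Under a Convex Family of Probability Measures

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the number of samples needed to learn a class of decision rules when the feature distribution lies in a known convex family. The family is assumed to have finite information radius $r$; every family on $\{0,1\}^n$ qualifies, with $r=n$. First, we show that the sample complexity of every class equals its entropy in the worst-case disagreement metric of the family, up to a constant change of accuracy and a factor polynomial in $r$ and the inverse accuracy. Second, for sequences of convex families of polynomial radius, we determine exactly when a polynomial bound on the ordinary metric entropy implies polynomial sample complexity. This happens if and only if, up to a polynomial density ratio and a small exceptional mass, every measure of the family is dominated by a mixture of a fixed set of $2^{\mathrm{poly}}$ members. The polynomial form of a conjecture of Kulkarni and Vidyasagar therefore holds essentially only for the families covered by their own sufficient conditions. It fails, for example, for the $t$-wise independent distributions whenever $t\le n/10$ is unbounded. Third, on finite feature spaces, we determine when polynomial learnability under one convex family implies it under another.**

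***Index Terms*—Pattern classification, PAC learning, class of distributions, convex family, metric entropy, information radius, sample complexity.**

## I. Introduction

In two-class pattern recognition one observes independent labeled examples and seeks a rule that is nearly the best in a given class $\mathcal D$. Prior knowledge about the features can be expressed by requiring their distribution to belong to a family $\mathcal P$. If $\mathcal P$ is a single measure, $\mathcal D$ is learnable exactly when its metric entropy is finite at every scale [5]. If $\mathcal P$ contains all measures, $\mathcal D$ is learnable exactly when its Vapnik–Chervonenkis (VC) dimension is finite [8]. Both criteria say that the metric entropy is bounded uniformly over $\mathcal P$. For a general family this condition is necessary but not sufficient [11].

Kulkarni and Vidyasagar [16] asked which structural properties of $\mathcal P$ make it sufficient. They proved sufficiency for totally bounded families, for families with an interior point, and for convex hulls of finitely many families with bounded densities. They conjectured it for all closed convex families. They also gave a general sufficient condition, namely a finite cover of $\mathcal D$ in the worst-case metric of the family, and asked how far it is from being necessary. Finally, they asked whether learnability survives a small error in the specification of $\mathcal P$.

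Later work has shown how irregular the general model is. Learnability is preserved by closure but not by convex hulls [21]. It is unaffected by label noise [14], yet it lies strictly between two natural forms of density estimation [15]. No scale-free dimension characterizes it [17], and an estimator cannot always compete with one that knows the marginal [12]. For online learning under a family of measures, [6] gives characterizations in terms of trees, and [7] identifies the families under which all VC classes are learnable. To our knowledge, no converse to the sufficient conditions of [16] for convex families has been given in terms of sample size.

The present paper supplies such converses. We consider convex families of finite information radius $r$, which include all convex families on a finite space. On a finite space every class is learnable, so the issue is the number of samples, and we measure it up to polynomial factors, as is usual in computational learning theory. There are three results.

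i) The sufficient condition of [16] is also necessary, up to a constant change of accuracy and a factor of order $r^2/\epsilon$ (Theorem 1). The exponent of $r$ is optimal. It follows that an estimator for noise-free data with arbitrary outputs can be replaced, at polynomial cost, by one that outputs rules of $\mathcal D$, tolerates arbitrary labels, and tolerates an error in $\mathcal P$.

ii) The main result classifies the convex families of polynomial radius for which polynomial metric entropy implies polynomial sample size (Theorem 4). They are the families generated, in the sense of domination, by $2^{\mathrm{poly}}$ of their members. Every other such family admits classes with entropy $O(\ln(r/\gamma)+1/\gamma)$ at all scales $\gamma$ and superpolynomial sample complexity. Behind this are upper and lower bounds that are both linear in the logarithm of the number of generators (Theorems 2 and 3).

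iii) On finite spaces we determine when one convex family is, in the polynomial sense, at least as hard as another for every class (Theorem 5). In particular, we identify the convex families for which prior knowledge gains nothing.

These results are quantitative. They do not address the qualitative form of the conjecture of [16] for families of infinite radius, and they say nothing about running time.

Several tools are borrowed. Theorem 1 combines a minimax argument with a majority vote, as in boosting [13] and sample compression [18], and describes hypotheses relative to a fixed prior, as in [4]. It is an analog of the sup-norm covering bounds of [1], with the radius in place of the logarithm of the number of coordinates. The symmetrization over measures in Theorem 2 is in the spirit of [3]. A greedy choice of sets that earlier measures barely charge appears in [7]. Such a choice controls only the measures already selected. The new step in Theorem 3 is to make each set avoid the forecasts of an online algorithm on all short subsequences of the earlier sets. The regret bound of the algorithm then controls every measure in the family.

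## II. Formulation and Previous Results

The problem is specified by the following data.

- A measurable space $(X,\mathcal S)$ of features.
- A nonempty class $\mathcal D\subseteq\mathcal S$ of decision rules. A rule is identified with the set on which it outputs $1$.
- A nonempty family $\mathcal P$ of probability measures on $X$.

Examples $(x_i,y_i)$ are independent and identically distributed, with $x_i$ drawn from an unknown $P\in\mathcal P$ and $y_i\in\{0,1\}$ drawn from an unknown conditional law. The risk of a set $A$ is $R(A)=\Pr\{A(x)\ne y\}$, and $R^*=\inf_{D\in\mathcal D}R(D)$. Put

$$d_P(A,B)=P(A\Delta B),\qquad c_{\mathcal P}(A)=\sup_{P\in\mathcal P}P(A),\qquad \overline d_{\mathcal P}(A,B)=c_{\mathcal P}(A\Delta B).$$

Note that $|R(A)-R(B)|\le d_P(A,B)$. An estimator maps the examples and an independent random seed to a measurable set. Its value at a point is assumed jointly measurable in the examples, the seed, and the point.

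*Definition 1:* The number $m(\epsilon,\delta)$ is the least sample size at which some estimator with values in $\mathcal D$ attains risk at most $R^*+\epsilon$ with probability at least $1-\delta$, for every $P\in\mathcal P$ and every conditional law. The number $m_0(\epsilon)$ is the least sample size at which some estimator with arbitrary values outputs a set $G$ satisfying $d_P(G,D)\le\epsilon$ with probability at least $1/2$, whenever $P\in\mathcal P$, $D\in\mathcal D$, and $y_i=D(x_i)$ for all $i$.

The first notion is that of [16]. The second asks for much less, and $m_0(\epsilon)\le m(\epsilon,1/2)$. Our upper bounds are for $m$ and our lower bounds are for $m_0$.

*Definition 2:* Let $N(\epsilon,\mathcal D,d)$ be the least number of closed $\epsilon$-balls with centers in $\mathcal D$ that cover $\mathcal D$ in the pseudometric $d$. Define

$$h(\epsilon)=\ln\sup_{P\in\mathcal P}N(\epsilon,\mathcal D,d_P),\qquad H(\epsilon)=\ln N(\epsilon,\mathcal D,\overline d_{\mathcal P}).$$

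Uniformly bounded metric entropy means that $h$ is finite. The sufficient condition of [16, Corollary 1] is that $H$ is finite. Always $h\le H$. The sufficiency rests on the following standard fact [5], [16].

*Lemma 1:* Let $\mathcal G\subseteq\mathcal D$ be a finite $\alpha$-cover of $\mathcal D$ for the true marginal. With at least $(2/\eta^2)\ln(2|\mathcal G|/\delta)$ examples, a rule of least empirical risk in $\mathcal G$ has risk at most $R^*+\alpha+\eta$ with probability at least $1-\delta$.

*Proof:* By Hoeffding's inequality, with that probability all the empirical risks on $\mathcal G$ are within $\eta/2$ of the true risks. The least true risk on $\mathcal G$ is at most $R^*+\alpha$. □

Let $I(\cdot\|\cdot)$ denote relative entropy, in nats.

*Definition 3:* Let $r\ge1$. The family $\mathcal P$ has *radius at most $r$* if there is a probability measure $\mu$ such that $I(P\|\mu)\le r$ for all $P\in\mathcal P$.

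On a finite space one may take $r=\max\{1,\ln|X|\}$. For the family $\mathcal M(b,P_0)=\{P:P\le bP_0\}$ of measures commensurate with $P_0$, one may take $r=\max\{1,\ln b\}$.

*Definition 4:* A quantity $q_n(\epsilon)$ is *polynomial* if there is an integer $k$ such that $q_n(\epsilon)\le(n/\epsilon)^k$ for all $n\ge k$ and all $\epsilon\in(0,1)$. A sequence of families $\mathcal P_n$ on spaces $X_n$ is *admissible* if each $\mathcal P_n$ is convex and has radius at most $r_n$, with $r_n$ polynomial. A sequence of classes $\mathcal D_n$ is *polynomially learnable* if $m_n(\epsilon,\delta)\le q_n(\epsilon)\ln(2/\delta)$ for a polynomial $q_n$ and all $\delta\in(0,1)$.

Every sequence of convex families on $\{0,1\}^n$ is admissible.

We use standard properties of relative entropy [9], [10]. It is convex in its first argument and additive over products. For probability measures $\lambda,\nu$ and an event $E$,

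$$\lambda(E)\ln\frac1{\nu(E)}\le I(\lambda\|\nu)+\ln2, \tag{1}$$

$$\lambda(E)\,I(\lambda(\cdot|E)\|\nu)\le I(\lambda\|\nu)+\ln2, \tag{2}$$

$$\lambda(E)\ln 2\le I(\lambda\|\nu)+\ln(1+\nu(E)). \tag{3}$$

Inequality (1) follows from data processing. Inequality (2) follows by splitting the defining integral over $E$ and its complement. Inequality (3) is the variational inequality for the function $(\ln2)1_E$. If $M=(P+Q)/2$, then

$$I(P\|\mu)+I(Q\|\mu)=2I(M\|\mu)+I(P\|M)+I(Q\|M). \tag{4}$$

The only minimax theorem needed is finite-dimensional.

*Lemma 2:* Let $V\subseteq\mathbb R^J$ be convex. Suppose that for every probability vector $w$ there is a $v\in V$ with $\langle w,v\rangle<a$. Then some $v\in V$ has all its coordinates less than $a$. The same holds with both inequalities reversed.

*Proof:* Otherwise a hyperplane separates $V$ from the open set $(-\infty,a)^J$. Its normal can be taken to be a probability vector $w$, and then $\langle w,v\rangle\ge a$ throughout $V$. For the reversed statement, change signs. □

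## III. Convex Families of Finite Radius

This section shows that, for a convex family, the entropy $H$ determines the sample size.

*Theorem 1:* Let $\mathcal P$ be convex with radius at most $r$, and let $0<\epsilon\le1/12$. For every class $\mathcal D$,

$$H(12\epsilon)\le\frac{140\,r^2}{\epsilon}\,\big(m_0(\epsilon)+1\big). \tag{5}$$

Conversely, for every family and all $\epsilon,\delta\in(0,1)$,

$$m(\epsilon,\delta)\le\left\lceil\frac8{\epsilon^2}\Big(H(\epsilon/2)+\ln\frac2\delta\Big)\right\rceil. \tag{6}$$

*Proof:* Inequality (6) follows from Lemma 1. To prove (5), assume that $m=m_0(\epsilon)$ is finite and fix an estimator attaining it. Let $\omega$ consist of the seed and the $m$ examples, and let $G_\omega$ be the output.

Let $\nu$ be the law of $\omega$ when the features are drawn from $\mu$ and the labels are independent fair coins. When the features are drawn from $P\in\mathcal P$ and labeled by $D\in\mathcal D$, the law of $\omega$ has relative entropy at most $m(r+\ln2)\le2mr$ with respect to $\nu$. Condition this law on the success of the estimator and apply (2). For each pair $(P,D)$ we obtain a law $\lambda$ such that

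$$I(\lambda\|\nu)\le\Lambda:=4(m+1)r,\qquad E_\lambda\, d_P(G_\omega,D)\le\epsilon. \tag{7}$$

Let $D_1,\dots,D_K\in\mathcal D$, $K\ge2$, have pairwise $\overline d_{\mathcal P}$-distances greater than $12\epsilon$. Choose $P_1,\dots,P_J\in\mathcal P$ such that the same is true for the pseudometric $d^*=\max_jd_{P_j}$.

Fix $i$. The vectors $(E_\lambda d_{P_j}(G_\omega,D_i))_{j\le J}$, for $\lambda$ with $I(\lambda\|\nu)\le\Lambda$, form a convex set. Every mixture of the $P_j$ belongs to $\mathcal P$, so (7) and Lemma 2 give a single law $\lambda_i$ such that

$$I(\lambda_i\|\nu)\le\Lambda,\qquad E_{\lambda_i}d_{P_j}(G_\omega,D_i)<5\epsilon/4\quad\text{for all }j.$$

Let $B_i$ be the set of $x$ for which $\lambda_i\{\omega:G_\omega(x)\ne D_i(x)\}>1/4$. By Markov's inequality, $P_j(B_i)\le5\epsilon$ for all $j$.

Put $T=\lceil16r/\epsilon\rceil$. For $(\omega_1,\dots,\omega_T)$, let $W$ be the set of points belonging to more than half of $G_{\omega_1},\dots,G_{\omega_T}$. The definition of $W$ does not involve $i$. Draw the $\omega_t$ independently from $\lambda_i$, and let $Z=(W\Delta D_i)\setminus B_i$. By Hoeffding's inequality each point belongs to $Z$ with probability at most $e^{-T/8}$. Hence $\mu(Z)\le2e^{-T/8}$ with probability at least $1/2$. In that case (1) gives, for every $j$,

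$$P_j(Z)\le\frac{r+\ln2}{T/8-\ln2}\le\epsilon.$$

Therefore the event $E_i=\{d^*(W,D_i)\le6\epsilon\}$ has $\lambda_i^T(E_i)\ge1/2$.

The events $E_1,\dots,E_K$ are disjoint, so $\nu^T(E_i)\le1/K$ for some $i$. Applying (1) to this event gives $\frac12\ln K\le T\Lambda+\ln2$. Since $T\le17r/\epsilon$, it follows that $\ln K\le140r^2(m+1)/\epsilon$. A maximal separated set is a $12\epsilon$-cover, which proves (5). □

Convexity cannot be omitted. Let $X$ be finite, let $\mathcal P$ consist of the point masses, and let $\mathcal D$ consist of all subsets of $X$. Then one example suffices, whereas $H(1/2)=|X|\ln2$. The Appendix shows that $r^2$ in (5) cannot be replaced by a smaller power.

*Corollary 1:* Let $\mathcal P$, $r$, and $\epsilon$ be as in (5), and let $m_0(\epsilon)$ be finite. With

$$\left\lceil\frac2{\epsilon^2}\Big(\frac{140r^2}{\epsilon}(m_0(\epsilon)+1)+\ln\frac2\delta\Big)\right\rceil$$

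arbitrarily labeled examples, each of the following can be done with probability at least $1-\delta$.

1) For any marginal within total variation distance $\epsilon$ of a member of $\mathcal P$, find a rule of $\mathcal D$ with risk at most $R^*+14\epsilon$.
2) For any marginal in $\mathcal P$, estimate the risks of all rules of $\mathcal D$ simultaneously to within $13\epsilon$.

*Proof:* Take a smallest $12\epsilon$-cover in $\overline d_{\mathcal P}$. It is a $13\epsilon$-cover for every marginal in 1), so Lemma 1 applies. For 2), assign to each rule the empirical risk of its center. □

Part 1) answers the robustness question of [16, Sec. VII] for convex families of finite radius. Part 2) bears on a question of [15], which asks for natural assumptions under which learning requires uniform estimation.

*Corollary 2:* For an admissible sequence of families and any sequence of classes, the following are equivalent.

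1) The classes are polynomially learnable.
2) The sample size $m_{0,n}$ is polynomial.
3) The entropy $H_n$ is polynomial.

*Proof:* The implication "1) ⇒ 2)" is immediate. The implications "2) ⇒ 3)" and "3) ⇒ 1)" are (5) and (6). □

## IV. Families with Few Generators

We now determine when $H$ may be replaced by the smaller quantity $h$. The answer involves a number that depends on the family alone.

*Definition 5:* Let $b\ge1$ and $0<\epsilon<1$. A finite nonempty set $\Theta\subseteq\mathcal P$ is said to *$(b,\epsilon)$-generate* $\mathcal P$ if for every $P\in\mathcal P$ there is a convex combination $Q$ of members of $\Theta$ such that

$$P(A)\le b\,Q(A)+\epsilon\quad\text{for all }A\in\mathcal S. \tag{8}$$

Let $g(b,\epsilon)$ be the least value of $\ln|\Theta|$ over such sets, or $\infty$ if there is none.

The function $g$ is nonincreasing in $b$. The families treated in [16] have evident generators. For a totally bounded family, take a total variation net and $b=1$. For the convex hull of $\mathcal M(b,P_1),\dots,\mathcal M(b,P_l)$, take $P_1,\dots,P_l$. For a family on a finite space that contains $(1-\lambda)P_0+\lambda P$ for all $P$, take the measures of this form with $P$ a point mass, and $b=1/\lambda$.

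*Theorem 2:* Let $\mathcal P$ be convex. For every class $\mathcal D$,

$$m(3\epsilon,\delta)\le\left\lceil\frac2{\epsilon^2}\Big(\frac{200\,b^2}{\epsilon^2}\big(1+g(b,\epsilon)\big)\Big(1+h\big(\tfrac{\epsilon}{7b}\big)\Big)+\ln\frac2\delta\Big)\right\rceil.$$

*Proof:* Assume the right side is finite. Let $\Theta$ be a smallest generating set, and put

$$\gamma=\frac{\epsilon}{7b},\qquad N=e^{h(\gamma)},\qquad k=\left\lceil\frac{2\ln(2N^2)}{\gamma^2}\right\rceil\le\frac{4(1+h(\gamma))}{\gamma^2}.$$

For each $(Q_1,\dots,Q_k)\in\Theta^k$, the average $Q'=k^{-1}\sum_iQ_i$ belongs to $\mathcal P$. Choose a $\gamma$-cover of $\mathcal D$ for $d_{Q'}$ with at most $N$ members. Let $\mathcal G$ be the union of all these covers. Then

$$\ln|\mathcal G|\le k\,g(b,\epsilon)+h(\gamma)\le200(b/\epsilon)^2(1+g(b,\epsilon))(1+h(\gamma)).$$

By Lemma 1 it suffices to show that $\mathcal G$ is a $2\epsilon$-cover for each $P\in\mathcal P$.

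Let $Q$ be as in (8), and draw $Q_1,\dots,Q_k$ independently from $\Theta$ according to the weights of $Q$. Let $\sigma_1,\dots,\sigma_k$ be independent fair signs. The symmetrization inequality gives

$$E\sup_{D,D'}|d_Q(D,D')-d_{Q'}(D,D')|\le2E\sup_{D,D'}\Big|\frac1k\sum_i\sigma_id_{Q_i}(D,D')\Big|.$$

All the random variables take finitely many values, so there is no difficulty with measurability.

Condition on the $Q_i$, and replace $D,D'$ by their centers in the cover chosen for $Q'$. By the triangle inequality, the signed average changes by at most $2\gamma$. There are at most $N^2$ pairs of centers. The maximal inequality for sub-Gaussian variables [9] bounds the expected largest absolute value of their signed averages by $\sqrt{2\ln(2N^2)/k}\le\gamma$.

Thus some choice of $Q_1,\dots,Q_k$ has $|d_Q-d_{Q'}|\le6\gamma$ on $\mathcal D\times\mathcal D$. The corresponding cover is a $7\gamma$-cover for $Q$. By (8), it is a cover for $P$ of radius $7b\gamma+\epsilon=2\epsilon$. □

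The converse requires two lemmas. The first produces a set that a given collection of measures almost misses.

*Lemma 3:* Suppose a finite nonempty set $\Theta\subseteq\mathcal P$ does not $(b,\epsilon)$-generate $\mathcal P$. Then there are $P\in\mathcal P$ and $A\in\mathcal S$ such that $P(A)>\epsilon/2$ and $Q(A)\le2/(b\epsilon)$ for all $Q\in\Theta$.

*Proof:* Choose $P$ for which (8) fails for every convex combination. Apply Lemma 2 to the convex set of vectors $(\int f\,dP-b\int f\,dQ)_{Q\in\Theta}$, where $f:X\to[0,1]$ is measurable. We obtain an $f$ such that $\int f\,dP-b\int f\,dQ>\epsilon$ for all $Q\in\Theta$. In particular, $\int f\,dP>\epsilon$ and $\int f\,dQ<1/b$. Take $A=\{f>\epsilon/2\}$. □

The second lemma is a regret bound for the entropy-regularized leader [20]. We prove it in a form that does not require $\mathcal P$ to be closed.

*Lemma 4:* Let $\mathcal P$ be convex with radius at most $r$, and let $\beta>0$. One can assign a *forecast* $P_\sigma\in\mathcal P$ to every finite sequence $\sigma$ of measurable sets, including the empty sequence, so that the following holds. If $P_{(A_1,\dots,A_{i-1})}(A_i)\le\beta$ for $i=1,\dots,j$, then

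$$\sum_{i=1}^jQ(A_i)\le6r+6j\beta\quad\text{for all }Q\in\mathcal P. \tag{9}$$

*Proof:* For $\sigma=(A_1,\dots,A_i)$, define

$$F_\sigma(Q)=\frac16\sum_{l=1}^iQ(A_l)-I(Q\|\mu),\qquad\Phi_\sigma=\sup_{Q\in\mathcal P}F_\sigma(Q).$$

Choose $P_\sigma\in\mathcal P$ with $F_\sigma(P_\sigma)\ge\Phi_\sigma-\beta/2$.

Let $Q\in\mathcal P$ and $M=(P_\sigma+Q)/2\in\mathcal P$. By (4),

$$F_\sigma(Q)+I(Q\|M)\le2F_\sigma(M)-F_\sigma(P_\sigma)\le\Phi_\sigma+\beta/2.$$

By (3), for every set $A$,

$$I(Q\|M)\ge Q(A)\ln2-M(A)\ge\tfrac16Q(A)-\tfrac12P_\sigma(A).$$

Consequently, if $P_\sigma(A)\le\beta$, then $F_\sigma(Q)+Q(A)/6\le\Phi_\sigma+\beta$ for all $Q\in\mathcal P$. That is, appending $A$ to $\sigma$ increases $\Phi$ by at most $\beta$.

For the empty sequence $\Phi\le0$. Under the hypothesis of the lemma we therefore have $F_{(A_1,\dots,A_j)}(Q)\le j\beta$. Since $I(Q\|\mu)\le r$, this gives (9). □

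*Theorem 3:* Let $\mathcal P$ be convex with radius at most $r$. Let $0<\epsilon<1$ and $b\ge8/\epsilon^2$, and let $K\ge2$ be an integer such that

$$g(b,\epsilon)>r\,b\,\epsilon\ln K. \tag{10}$$

Then there is a class $\mathcal D$ of $K+1$ rules for which

$$h(\gamma)\le\ln\Big(1+\frac{12r}\gamma\Big)\quad\text{for all }\gamma\ge\frac{24}{b\epsilon},\qquad\text{and}\qquad H(\epsilon/8)\ge\ln K. \tag{11}$$

*Proof:* Put $\beta=2/(b\epsilon)\le\epsilon/4$ and $J=\lfloor r/\beta\rfloor+1$. Then $2\le J\le rb\epsilon$. Fix forecasts as in Lemma 4.

We construct sets $A_1,\dots,A_K$ and measures $P_1,\dots,P_K\in\mathcal P$ in turn. At step $t$, let $\Theta_t$ consist of

- the measures $P_1,\dots,P_{t-1}$, and
- the forecasts $P_\sigma$ for all subsequences $\sigma$ of $(A_1,\dots,A_{t-1})$ of length at most $J-1$, including the empty one.

There are at most $K^{J-1}$ such subsequences, so $|\Theta_t|\le K+K^{J-1}\le K^J$. By (10), $\Theta_t$ does not $(b,\epsilon)$-generate $\mathcal P$. Lemma 3 supplies $A_t$ and $P_t$ with

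$$P_t(A_t)>\epsilon/2,\qquad Q(A_t)\le\beta\quad\text{for all }Q\in\Theta_t.$$

Let $\mathcal D=\{\emptyset,A_1,\dots,A_K\}$. If $s<t$, then $P_s\in\Theta_t$, and hence

$$\overline d_{\mathcal P}(A_s,A_t)\ge P_s(A_s)-P_s(A_t)>\epsilon/4.$$

No ball of radius $\epsilon/8$ contains two of the $A_t$. This proves the bound on $H$.

Now let $Q$ be any member of $\mathcal P$, and let $\gamma\ge12\beta=24/(b\epsilon)$. Put $j=\lfloor12r/\gamma\rfloor+1$, so that $j\le J$. Suppose there are indices $t_1<\dots<t_j$ with $Q(A_{t_i})>\gamma$ for all $i$. For each $i$, the forecast of $(A_{t_1},\dots,A_{t_{i-1}})$ belongs to $\Theta_{t_i}$, so it gives $A_{t_i}$ mass at most $\beta$. Lemma 4 therefore applies to this subsequence and yields

$$j\gamma<6r+6j\beta\le6r+j\gamma/2.$$

This contradicts $j>12r/\gamma$. Hence at most $12r/\gamma$ of the sets $A_t$ have $Q$-measure greater than $\gamma$. These sets, together with $\emptyset$, form a $\gamma$-cover for $d_Q$. □

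Suppose $g(b,\epsilon)$ is finite and (10) holds for $K=2$. Take the largest $K$ satisfying (10) and apply (5). The class of Theorem 3 then has

$$m_0(\epsilon/96)+1\ge c\,\frac{g(b,\epsilon)}{b\,r^3}$$

for an absolute constant $c>0$, although its entropy is only logarithmic at all scales above $24/(b\epsilon)$. Thus the linear dependence on $g$ in Theorem 2 is unavoidable, up to polynomial factors and a polynomial change in $b$.

The classification follows.

*Theorem 4:* For an admissible sequence of families $\mathcal P_n$, the following are equivalent.

1) Every sequence of classes for which $h_n$ is polynomial is polynomially learnable.
2) The sample size $m_{0,n}$ is polynomial for every sequence of finite classes satisfying

$$h_n(\gamma)\le\ln(1+12r_n/\gamma)+1/\gamma\quad\text{for all }n\text{ and all }\gamma\in(0,1). \tag{12}$$

3) There is an integer $k$ such that $g_n((n/\epsilon)^k,\epsilon)\le(n/\epsilon)^k$ for all $n\ge k$ and all $\epsilon\in(0,1)$.

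*Proof:*

"3) ⇒ 1)" Apply Theorem 2 with $b=(n/\epsilon)^k$.

"1) ⇒ 2)" The right side of (12) is polynomial.

"2) ⇒ 3)" Suppose 3) fails. For each integer $j$, its failure at $k=4j$ gives $n\ge4j$ and $\epsilon\in(0,1)$ such that

$$g_n(s^4,\epsilon)>s^4,\qquad\text{where }s=(n/\epsilon)^j.$$

Retain infinitely many large values of $j$ for which the integers $n$ are distinct. For each of them put

$$b=24s/\epsilon,\qquad K=\lfloor e^s\rfloor-1.$$

Because $r_n$ is polynomial, for large $j$ we have $8/\epsilon^2\le b\le s^4$ and

$$r_nb\epsilon\ln K\le24r_ns^2\le s^4<g_n(s^4,\epsilon)\le g_n(b,\epsilon).$$

Let $\mathcal D_n$ be the class given by Theorem 3. For all other $n$, let $\mathcal D_n=\{\emptyset\}$.

Here $24/(b\epsilon)=1/s$. For $\gamma\ge1/s$, inequality (12) follows from (11). For $\gamma<1/s$, it follows from $h_n(\gamma)\le\ln(K+1)\le s<1/\gamma$. On the other hand,

$$H_n(\epsilon/8)\ge\ln K\ge\tfrac12(n/\epsilon)^j$$

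for arbitrarily large $j$. Thus $H_n$ is not polynomial, and by Corollary 2 neither is $m_{0,n}$. □

Condition 3) can be restated in the language of [16]. If (8) holds, then $P$ is within total variation distance $\epsilon$ of a probability measure $\phi Q$ with $0\le\phi\le b$. Write $Q=\sum_iw_iQ_i$ with $Q_i\in\Theta$, and put $a_i=\int\phi\,dQ_i$. Then $\phi Q$ is a mixture of the measures $\phi Q_i/a_i$ with weights $w_ia_i$. The components with $a_i<\epsilon$ have total weight at most $\epsilon$, and each of the others lies in $\mathcal M(b/\epsilon,Q_i)$. Hence $P$ is within $2\epsilon$ of the convex hull of $\bigcup_i\mathcal M(b/\epsilon,Q_i)$. Conversely, any measure within $\epsilon$ of the convex hull of $\bigcup_i\mathcal M(b,Q_i)$ satisfies (8).

These convex hulls are the families of [16, Theorem 10]. Theorem 4 therefore says that an admissible sequence satisfies the polynomial form of the conjecture exactly when it is approximately contained in such a hull, with polynomial density bounds and $2^{\mathrm{poly}}$ nominal measures taken from the family itself.

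## V. Comparison of Two Families

It was shown in [16] that a total variation neighborhood is as hard as the family of all measures, and that a commensurate family is no harder than its nominal measure. The next theorem describes all relations of this kind between convex families on finite spaces, in the polynomial sense.

*Theorem 5:* Let $\mathcal P_n$ and $\mathcal Q_n$ be admissible sequences of families on the same finite spaces $X_n$, with all subsets measurable. The following are equivalent.

1) Every sequence of classes that is polynomially learnable under $\mathcal P_n$ is polynomially learnable under $\mathcal Q_n$.
2) There is an integer $k$ such that, for all $n\ge k$ and $\epsilon\in(0,1)$, some set $F\subseteq X_n$ of at most $(n/\epsilon)^k$ points satisfies

$$c_{\mathcal Q_n}(A)\le(n/\epsilon)^kc_{\mathcal P_n}(A)+\epsilon\quad\text{for all }A\subseteq X_n\setminus F.$$

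*Proof:* Write $H^{\mathcal P}$ and $H^{\mathcal Q}$ for the entropies $H$ under the two families. By Corollary 2 it suffices to compare these.

"2) ⇒ 1)" Put $b=(n/\epsilon)^k$. Partition $\mathcal D_n$ according to the trace of a rule on $F$ and its center in a smallest $\epsilon/(2b)$-cover for $\overline d_{\mathcal P_n}$. Each part has $\overline d_{\mathcal Q_n}$-diameter at most $2\epsilon$. Hence

$$H^{\mathcal Q}(2\epsilon)\le H^{\mathcal P}(\epsilon/(2b))+|F|\ln2.$$

"1) ⇒ 2)" Suppose 2) fails. For a large integer $j$, its failure at $k=2j$ gives $n\ge2j$ and $\epsilon$ with the following property, where $t=\lfloor(n/\epsilon)^j\rfloor$. Outside any set of at most $t^2$ points, there is a set $A$ with $c_{\mathcal Q_n}(A)>\epsilon$ and $c_{\mathcal P_n}(A)\le t^{-2}$.

Choose such sets $A_1,\dots,A_t$ in turn, together with measures $Q_i\in\mathcal Q_n$ satisfying $Q_i(A_i)>\epsilon$. Require $A_i$ to avoid every point that has mass at least $1/t$ under one of $Q_1,\dots,Q_{i-1}$. There are at most $t^2$ such points. Put

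$$U=\bigcup_iA_i,\qquad\tau=\frac1t\sum_iQ_i(\,\cdot\cap A_i).$$

Then $c_{\mathcal P_n}(U)\le1/t$ and $\tau(U)>\epsilon$. The measure $\tau$ is dominated by $t^{-1}\sum_iQ_i\in\mathcal Q_n$. For any point $x$, at most one index $i$ has both $x\in A_i$ and $Q_i(\{x\})\ge1/t$. Hence $\tau(\{x\})\le2/t$.

If $B,B'$ are independent uniformly random subsets of $U$, Hoeffding's inequality gives

$$\Pr\{\tau(B\Delta B')\le\epsilon/4\}\le e^{-t\epsilon/16}.$$

By the union bound, there are $K=\lfloor e^{t\epsilon/32}\rfloor$ subsets of $U$ whose pairwise $\overline d_{\mathcal Q_n}$-distances exceed $\epsilon/4$. Let them form $\mathcal D_n$. For large $j$,

$$H^{\mathcal Q}(\epsilon/8)\ge\ln K\ge(n/\epsilon)^{j-1}/128.$$

In contrast, $H^{\mathcal P}(\gamma)=0$ for $\gamma\ge1/t$, and $H^{\mathcal P}(\gamma)\le t<1/\gamma$ for smaller $\gamma$. Carry out this construction for infinitely many $j$ with distinct $n$, and put $\mathcal D_n=\{\emptyset\}$ for all other $n$. Then $H^{\mathcal P}$ is polynomial and $H^{\mathcal Q}$ is not. □

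*Corollary 3:* Let $\mathcal P_n$ be convex families on $\{0,1\}^n$. Polynomial learnability under $\mathcal P_n$ coincides with distribution-free polynomial learnability if and only if there is a $k$ such that, for all $n\ge k$, all but at most $n^k$ points $x$ satisfy $c_{\mathcal P_n}(\{x\})\ge n^{-k}$.

*Proof:* Let $\mathcal Q_n$ consist of all measures, so that $c_{\mathcal Q_n}(A)=1$ for every nonempty $A$. Necessity follows from Theorem 5 with $\epsilon=1/2$ and $A$ a singleton. Conversely, the stated condition gives 2), with $F$ the set of exceptional points. □

## VI. Examples

Throughout this section $X_n=\{0,1\}^n$. We say that *entropy suffices* for a sequence of convex families if the conditions of Theorem 4 hold. Lower bounds on $g$ will come from the following observation.

*Lemma 5:* Let $A$ be a random set such that $c_{\mathcal P}(A)\ge1/2$ with probability at least $1/2$. Suppose that $\Pr\{Q(A)>1/(8b)\}\le e^{-s}$ for each $Q\in\mathcal P$. Then $g(b,1/4)\ge s-\ln2$.

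*Proof:* Let $\Theta\subseteq\mathcal P$ with $|\Theta|e^{-s}<1/2$. Some outcome has $c_{\mathcal P}(A)\ge1/2$ and $Q(A)\le1/(8b)$ for all $Q\in\Theta$. If $\Theta$ were $(b,1/4)$-generating, (8) would give $c_{\mathcal P}(A)\le3/8$. □

Call $A$ a *sparse random set* if it contains each point independently with probability $p=1/(16b)$. If all atoms of all measures in $\mathcal P$ are at most $1/a$, Hoeffding's inequality gives the second hypothesis of Lemma 5 with $s=a/(128b^2)$. Below, $b$ is bounded by an arbitrary fixed power of $n$.

*Example 1:* Let $\mathcal P_n$ consist of the measures of min-entropy at least $t=t(n)$ bits, where $t\in\{0,\dots,n\}$. This is the family $\mathcal M(2^{n-t},P_0)$, with $P_0$ uniform. Entropy suffices if and only if $\min\{t,n-t\}=O(\log n)$.

For sufficiency, the single measure $P_0$ generates the family with density ratio $2^{n-t}$. Alternatively, choose for each $x$ a member $Q_x$ with $Q_x(\{x\})=2^{-t}$. Then $P\le2^t\sum_xP(\{x\})Q_x$ for every $P$, so these $2^n$ measures generate the family with ratio $2^t$.

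For necessity, pass to a subsequence along which $\min\{t,n-t\}/\log n\to\infty$. With probability tending to one, a sparse random set has at least $2^t$ points, and hence supports a member of the family. Lemma 5 applies with $a=2^t$, which is superpolynomial.

Thus entropy suffices near the two classical extremes, and nowhere in between on this scale.

*Example 2:* Let $\mathcal P_n$ consist of the measures under which any $t$ coordinates are independent and uniform, where $2\le t=t(n)\le n/10$. Entropy suffices if and only if $t$ is bounded.

To prove sufficiency, take a field with $2^l$ elements, where $n\le2^l<2n$. Evaluate a uniformly random polynomial of degree less than $t$ at $n$ distinct points, apply a fixed nonzero binary linear functional to each value, and add a fixed vector $x$. The resulting measure $Q_x$ belongs to $\mathcal P_n$, and $Q_x(\{x\})\ge(2n)^{-t}$. As in Example 1, these measures generate the family with ratio $(2n)^t$. For bounded $t$, Corollary 3 shows in addition that this prior knowledge gains nothing.

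Now suppose $t\to\infty$ along a subsequence. Let $\chi_S$ denote the Walsh characters, and put $a=\binom n{\lfloor t/2\rfloor}$. For fixed $x$, the function

$$y\mapsto\sum_{|S|=\lfloor t/2\rfloor}\chi_S(x)\chi_S(y)$$

has mean square $a$ under every $P\in\mathcal P_n$ and equals $a$ at $y=x$. Hence every atom is at most $1/a$, and $a$ is superpolynomial.

It remains to show that a sparse random set $A$ carries most of the mass of some member of $\mathcal P_n$. We use a correction argument of the kind introduced in [2]. Let $\phi=1_A/p$, and let $e_S$ be the Fourier coefficients of $\phi-1$. Each $e_S$ has mean zero and variance at most $2^{-n}/p$. There are at most $2^{0.47n}$ sets $S$ with $|S|\le t$. Therefore $\eta=\sum_{|S|\le t}|e_S|$ tends to zero in probability. The function

$$\psi=\phi-\sum_{|S|\le t}e_S\chi_S+\eta$$

satisfies $\psi\ge\phi$, has mean $1+\eta$, and has no Fourier coefficients of orders $1,\dots,t$. So $\psi/(1+\eta)$ is the density of a member of $\mathcal P_n$, and this member gives $A$ mass at least $(1-\eta)/(1+\eta)$. Lemma 5 now shows that entropy does not suffice.

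*Example 3:* Let $\mathcal P_n$ consist of all mixtures of product measures whose biases lie in $[1/3,2/3]$. Rounding each bias to a grid of spacing $1/(3n)$ changes any probability by a factor of at most $(1+1/n)^n\le e$. Hence $g_n(e,\epsilon)\le n\ln(n+1)$, and entropy suffices.

The conclusion changes if we require only that each bit have conditional probability in $[1/3,2/3]$ given the preceding bits. These are the Santha–Vazirani sources [19], and they form a convex family. Let $n=2l$ and write $x=(u,v)$ with $u,v\in\{0,1\}^l$. For a uniformly random map $f:\{0,1\}^l\to\{0,1\}^l$, let $A$ consist of the pairs for which $v$ is within Hamming distance $0.4\,l$ of $f(u)$.

For every $f$, consider the source with $u$ uniform and each bit of $v$ independently equal to the corresponding bit of $f(u)$ with probability $2/3$. It gives $A$ mass tending to one. For any fixed source $Q$, however, $Q(A)$ is a sum of independent terms indexed by $u$, and its mean is at most $e^{-l/50}$. The term for $u$ is at most the $Q$-probability of that prefix, which is at most $(2/3)^l$. For large $n$, Hoeffding's inequality allows Lemma 5 to be applied with $s=(3/2)^l/(128b^2)$. Thus entropy does not suffice.

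## VII. Conclusions

For convex families of polynomial information radius, we have answered two questions about polynomial sample size. A class is polynomially learnable exactly when its entropy in the worst-case metric is polynomial. The ordinary metric entropy can be used instead, for all classes, exactly when the family has $2^{\mathrm{poly}}$ generators with polynomial density ratio. On finite spaces, polynomial learnability transfers from one such family to another exactly when the first dominates the second outside polynomially many points.

Several problems remain. The power of $r$ in Theorem 1 is optimal, but we do not know the best power in the lower bound that follows Theorem 3. Convexity enters every converse proved here, and we have no corresponding classification of nonconvex families. Finally, our estimators search lists of exponential size. It would be useful to know when access to the generators can replace that search by an efficient algorithm.

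## Appendix
## The Square of the Radius Is Needed

We show that, for each fixed $\epsilon\le1/48$, there are convex families on finite spaces with $r=\ln|X|\to\infty$, and classes, such that

$$m_0(\epsilon)\le\lceil10/\epsilon\rceil\qquad\text{and}\qquad H(12\epsilon)\ge H(1/4)\ge c(\epsilon)\,r^2,$$

where $c(\epsilon)>0$.

Put $m=\lceil10/\epsilon\rceil$ and $q=m^2$, and let $k$ be large. Consider $k\times k$ matrices with entries in $\{1,\dots,q\}$. By the Chernoff bound, two independent uniform matrices agree in more than $2k^2/q$ entries with probability at most $e^{-k^2/(3q)}$. Hence there is a set $\mathcal F$ of $\lfloor e^{k^2/(6q)}\rfloor$ matrices, any two of which agree in at most $2k^2/q$ entries.

A point of $X$ is a *line*. It consists of a type (row or column), an index in $\{1,\dots,k\}$, and a vector of $k$ entries. Thus $r=k\ln q+\ln(2k)$. For $f\in\mathcal F$, let $D_f$ be the set of the $2k$ lines of $f$, and let $P_f$ be uniform on $D_f$. Take $\mathcal D=\{D_f:f\in\mathcal F\}$, and let $\mathcal P$ be the convex hull of the $P_f$.

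Two distinct matrices of $\mathcal F$ share at most $2k/q$ rows and at most $2k/q$ columns. Therefore

$$P_{f'}(D_f)\le2/q\quad\text{for }f'\ne f. \tag{13}$$

The rules are consequently more than $1/2$ apart in $\overline d_{\mathcal P}$. This gives $H(1/4)\ge\ln|\mathcal F|\ge c(\epsilon)r^2$ for large $k$.

For a row $x$ and a column $x'$, let $G(x,x')$ consist of the columns that agree with $x$ where they cross it, together with the rows that agree with $x'$ where they cross it. If $x,x'$ are lines of $f$, then $G(x,x')\supseteq D_f$. If they are chosen uniformly from $f$, the expectation of $P_{f'}(G(x,x'))$ is the fraction of entries in which $f$ and $f'$ agree. Hence, for every $P\in\mathcal P$,

$$E\,d_P(G(x,x'),D_f)\le2/q. \tag{14}$$

The estimator outputs $G(x,x')$ for the first positively labeled row $x$ and the first positively labeled column $x'$. It outputs $\emptyset$ if either is missing.

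Let the target be $D_f$, and let $w$ be the weight of $P_f$ in $P$. Generate each example by first choosing a component of $P$. By (13), the probability that some positive example comes from a component other than $P_f$ is at most $2m/q$. Outside this event, the output equals that of an ideal estimator which uses only the examples drawn from $P_f$.

The ideal estimator lacks a row or a column with probability at most $2e^{-wm/2}$, and its error is then at most $w+2/q$. Otherwise (14) applies. The expected error of the actual estimator is therefore at most

$$\frac{2m}q+\frac2q+2we^{-wm/2}\le\frac2m+\frac2{m^2}+\frac2m\le\frac\epsilon2.$$

Markov's inequality gives $m_0(\epsilon)\le m$. □
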